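# The Price of Filtration in MNL Bandits: Regret Exponents of Independent BetaPrime Sampling under Downward-Closed Constraints

Claude

*Autonomous unpublished manuscript*

Thompson sampling for multinomial logit (MNL) bandits can be run on product-versus-outside comparisons alone, with one independent BetaPrime draw per product. Vidal-Romero and Sauré showed that under a cardinality constraint this policy has regret $\tilde O(\sqrt T)$ without variance inflation. We determine how far that conclusion extends. Fix a downward-closed family of assortments, and let the attractions lie in $[v_{\min},1]$. The policy has polylogarithmic regret on every instance if and only if the family is a matroid. Every other family has fixed instances with regret at least $T^{1/3-\varepsilon}$. In general, the regret on each instance is $\tilde O(T^{(\chi-1)/(\chi+1)})$, where $\chi$ is a geometric invariant of the family that need not be an integer. This exponent is best possible for every family if the policy may start from a short sales log, and for all pairwise-exclusion constraints without a log. In these cases, a uniform $\tilde O(\sqrt T)$ bound holds exactly when the sampling variance is scaled by at least $(\chi+1)/4$. Five products suffice for Bayesian regret $T^{3/5+o(1)}$, whereas sampling from the complete posterior attains $\tilde O(\sqrt T)$.

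Key words: dynamic assortment planning, multinomial logit, Thompson sampling, regret lower bounds, matroids

## 1. Introduction

**Motivation.** A simple way to learn MNL demand is to keep two counts per product: its sales, and the customers who saw it and bought nothing. The counts define a BetaPrime law for each attraction, and the retailer offers the assortment that is best for independent draws from these laws. Agrawal et al. (2026) introduced this policy in epoch form. Vidal-Romero and Sauré (2026) gave an asynchronous version and proved regret $\tilde O(\sqrt{NKT})$ for both, when any $K$ of $N$ products may be displayed and attractions lie in $[v_{\min},1]$. They describe the policy as sampling from a *filtered* likelihood, and they also prove a Bayesian bound of order $\sqrt T$ for sampling from the complete likelihood. Their guarantees thus show no cost of filtration in the dependence on $T$.

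Display constraints are often more complicated than a count. Products take up different amounts of shelf space, and some cannot be shown together. Confidence-bound policies keep the $\sqrt T$ rate under a broad class of such constraints (Agrawal et al. 2019).

**Objectives.** We ask which constraints preserve the guarantee for independent BetaPrime sampling, how large the regret becomes under the others, and how much variance inflation restores it.

**Methodological approach.** A customer who buys nothing is counted against every displayed product, and the filtered likelihood treats these counts as independent evidence. Its law for one product is correctly calibrated, but its law for a group displayed together is too concentrated. Under a cardinality constraint this does little harm, because a suboptimal assortment can be improved one product at a time. Under other constraints, an improvement may require a whole group to enter at once. A moderate excess of no-purchases can then keep that group off the shelf for the rest of the horizon. We compute the cost of this event and show that no other history has a larger effect on the exponent.

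**Contributions.** Throughout, the feasible family is fixed and downward closed, attractions lie in $[v_{\min},1]$, and $T$ grows.

1. *A matroid dichotomy.* The uninflated policy has polylogarithmic regret on every instance exactly when the family is a matroid. Otherwise its regret is at least $T^{1/3-\varepsilon}$ on an open set of attraction vectors that does not depend on $T$.

2. *The regret exponent.* We define the *exchange number* $\chi$ of a family. With variance inflation $c$, each instance has regret $\tilde O(T^\gamma)$, where $\gamma=\max\{0,1-2c/(\chi+1)\}$. The exponent is tight for every family if the counts may be initialized from a sales log. Without a log it is tight for all conflict graphs. It is also tight for a shelf of length six with product widths $1,1,3,3,4$, where $c=1$ gives the exponent $5/11$.

3. *A separation between the filtered and complete likelihoods.* Suppose one product excludes $k\ge3$ others. For one fixed revenue vector and any prior with positive density, the uninflated policy has Bayesian regret $T^{(k-1)/(k+1)+o(1)}$. Exact posterior sampling has Bayesian regret $O(\sqrt{T\log T})$.

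**Organization.** Section 2 reviews related work, and Section 3 defines the model and the exchange number. Sections 4 and 5 prove the lower and upper bounds. Section 6 derives their consequences, and Section 7 concludes. Supporting results are proved in the e-companion.

**Notation.** We write $x(S):=\sum_{i\in S}x_i$ and $L:=\log T$, and $\tilde O(\cdot)$ hides powers of $L$. Gamma laws have unit rate. For $a\ge0$ and $b>0$, let
$$h(a,b):=a\log(a/b)-a+b.$$
This function is jointly convex and homogeneous of degree one, hence subadditive. It satisfies $h(a,b)\ge(\sqrt a-\sqrt b)^2$.

## 2. Literature Review

**MNL Bandits.** Agrawal et al. (2019) obtain regret $\tilde O(\sqrt{NT})$ with confidence bounds, for downward-closed families given by totally unimodular constraints. The star-shaped examples below are of this type. Agrawal et al. (2026) analyze a correlated and inflated modification of their BetaPrime policy. Vidal-Romero and Sauré (2026) analyze the unmodified draws under a cardinality constraint. Our upper bound follows their plan of charging losses to failed repairs and integrating over revenue gaps.

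**Combinatorial Thompson Sampling.** For semi-bandits, Wang and Chen (2018) prove logarithmic regret when arm outcomes are independent, and they remove the independence assumption for matroids. Perrault et al. (2020) handle dependent outcomes with inflated Gaussian draws and leave Beta draws under dependence as a question. Zhang and Combes (2021) prove nearly linear minimax regret in high dimension. Their instances have independent outcomes and gaps that shrink with $T$, so regret on each fixed instance is still logarithmic.

**Overconfident Inference.** Products of marginal likelihoods can give posteriors that are too concentrated, and raising them to a power is a standard correction (Ribatet et al. 2012). It is also known that an unsuitable prior (Honda and Takemura 2014) or a misspecified reward model (Fan and Glynn 2021) can cause polynomial regret. Our lower bound uses the same mechanism, with a change of measure in the manner of Lai and Robbins (1985).

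**Positioning.** Here the demand model is correct, each product's comparison model is correct, and the instance is fixed. The loss comes from the interaction of the shared outside option with the feasible family. To our knowledge, neither the dichotomy nor the exponent was known. The main new tool is Proposition 2, which compares the filtered and complete likelihoods for arbitrary display histories and large deviations.

## 3. Problem Formulation

Let $\mathcal S$ be a family of subsets of $[N]$ that is closed under taking subsets, and let $K\ge1$ be the size of its largest member. Product $i$ has known revenue $r_i\in[0,1]$ and unknown attraction $v_i\in[v_{\min},1]$, where $v_{\min}\in(0,1)$. The outside option has $v_0=1$. A customer offered $S$ chooses $j\in S\cup\{0\}$ with probability $p_j(S,v)=v_j/(1+v(S))$. The expected revenue under attractions $x$ is $R(S,x)=\sum_{i\in S}r_ix_i/(1+x(S))$.

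Let $S^*(x)$ be an inclusion-wise minimal maximizer of $R(\cdot,x)$ over $\mathcal S$, chosen by a fixed rule. If $S_t$ is offered in period $t$, set
$$R^*:=R(S^*(v),v),\qquad \Delta_t:=R^*-R(S_t,v),\qquad \mathrm{Reg}(T,v):=\mathbb E\sum_{t=1}^T\Delta_t .$$

We use the standard identity
$$(1+x(S))\,(R(S,x)-\lambda)=\sum_{i\in S}(r_i-\lambda)x_i-\lambda. \tag{1}$$
It implies that every product in a minimal maximizer has revenue above the optimal value. In particular, products with zero revenue are never selected. Taking $\lambda=R(S,x')$ gives
$$|R(S,x)-R(S,x')|\le\sum_{i\in S}|x_i-x_i'|. \tag{2}$$

**The Policy.** Let $V_i$ be the number of past purchases of $i$, and let $N_i$ be the number of past outside choices made while $i$ was displayed. Fix $\alpha_0,\beta_0,c>0$. In each *decision period*, the policy draws
$$\tilde v_i=G_i/G_i',\qquad G_i\sim\mathrm{Gamma}(\alpha_0+V_i/c),\quad G_i'\sim\mathrm{Gamma}(\beta_0+N_i/c), \tag{3}$$
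with all Gamma variables independent. It offers $S^*(\tilde v)$ until the next decision period. The parameter $c$ multiplies the asymptotic sampling variance.

In the *asynchronous* version, every period is a decision period. With $c=1$, this is Algorithm 1 of Vidal-Romero and Sauré (2026). In the *epoch* version, decisions occur in period 1 and after each outside choice. With $\alpha_0=\beta_0=c=1$, this is Algorithm 1 of Agrawal et al. (2026). All our results hold for both versions.

A *log* is a deterministic list of at most $T$ feasible assortments shown to customers before period 1. Their choices follow the same MNL model and enter the counts, but not the regret. A *cold start* means that the log is empty.

Constants $C$ depend only on $(N,\mathcal S,v_{\min},\alpha_0,\beta_0,c)$ and may change between occurrences. We write $\mathbb P_t$ for probability given the history before period $t$.

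For $G\sim\mathrm{Gamma}(s)$, Chernoff's bound gives $\mathbb P(h(s,G)>u)\le2e^{-u}$. Outside this event, $|\sqrt G-\sqrt s|\le\sqrt u$. Applying this to $G_i$ and $G_i'$ yields
$$\mathbb P_t\Big(|\tilde v_i-V_i/N_i|>C\sqrt{u/N_i}\Big)\le4e^{-u}\qquad\text{if }V_i\le2N_i\text{ and }1\le u\le N_i/C. \tag{4}$$

**The Exchange Number.** An *exchange* is a triple $(S,S',w)$ in which $S\ne S'$ are feasible, $w$ is a positive vector on $S\cup S'$, and $S,S'$ are the only maximizers of $w(F)$ over feasible $F\subseteq S\cup S'$. The *effective size* of a nonempty set $B$ is
$$\mathrm{eff}(w,B):=\frac{w(B)^2}{\sum_{i\in B}w_i^2}\in[1,|B|].$$

The *exchange number* $\chi$ is the supremum of $\mathrm{eff}(w,B)$ over all exchanges and all nonempty $B\subseteq S'\setminus S$. Let $\chi_0$ be the same supremum restricted to $B=S'\setminus S$. If there is no exchange, both are defined to be one. Thus $1\le\chi_0\le\chi\le K$. Finally, set
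$$\gamma(x):=\max\Big\{0,\;1-\frac{2c}{x+1}\Big\}. \tag{5}$$

**PROPOSITION 1 (Exchange Numbers).**

*(i) If $\mathcal S$ is a matroid, then $\chi=1$. Otherwise, $\chi_0\ge2$.*

*(ii) If $\mathcal S$ consists of the independent sets of a graph, then $\chi_0=\chi$. Their value is the largest size of one side of a connected induced bipartite subgraph.*

*(iii) If five products have widths $1,1,3,3,4$, and $\mathcal S$ consists of the sets of total width at most six, then $\chi_0=\chi=8/3$.*

## 4. Lock-In and the Lower Bound

### 4.1. The Lock-In Event and the Regret Bound

**Outline of the Argument.** Suppose all attractions are near one, and a group $B$ has been displayed together for $n$ outside choices. Put $W:=w(B)$ and $Q:=\sum_{i\in B}w_i^2$. The estimate $\sum_{i\in B}w_iV_i/N_i$ has variance about $(W^2+Q)/n$. The draw $\sum_{i\in B}w_i\tilde v_i$ has variance about $2cQ/n$. An underestimate that the draws overcome with probability $1/T$ therefore occurs with probability about $T^{-2cQ/(W^2+Q)}$. The proof must also show that the policy reaches this state and cannot leave it through other assortments.

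**THEOREM 1 (Lower Bound).** *Let $(S,S',w)$ be an exchange scaled so that $w(S)=1/2$, and let $B\subseteq S'\setminus S$ be nonempty. Set $r_i=1/2+w_i$ on $S\cup S'$ and $r_i=0$ elsewhere. Suppose that either*

*(i) $B=S'\setminus S$ and the start is cold, or*

*(ii) the log shows each of $S$ and $S'\setminus B$ to $\lceil L^2\rceil$ customers.*

*For every $\varepsilon>0$, there are a nonempty open set $\mathcal V\subset[v_{\min},1]^N$ and a number $T_0$ such that*
$$\mathrm{Reg}(T,v)\ge T^{\,1-2c/(1+\mathrm{eff}(w,B))-\varepsilon}\qquad\text{for all }v\in\mathcal V\text{ and }T\ge T_0.$$

### 4.2. Proof of Theorem 1

Only subsets of $S\cup S'$ are offered. By (1), $R(S,\mathbf 1)=R(S',\mathbf 1)=1/2$, and every other feasible subset of $S\cup S'$ has smaller revenue at $\mathbf 1$.

Fix a small $\delta>0$. Lowering the attractions on $S\setminus S'$ makes $S$ worse than $S'$. Hence there are a nonempty open set $\mathcal V\subset(1-\delta^2,1)^N$ and $\Delta>0$ with $R(S',v)-R(S,v)\ge\Delta$ on $\mathcal V$. Let $v\in\mathcal V$.

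In this proof, constants in $O(\cdot)$ may depend on the exchange, but not on $\delta$, $v$, or $T$. Terms $o(\cdot)$ refer to $T\to\infty$ with $\delta$ fixed and are uniform in $v$. Define $W$ and $Q$ as above, put $D:=1+|S'|$, and set
$$k:=\lceil L^{1/5}\rceil,\qquad m_0:=\lceil L/\delta\rceil,\qquad m:=\Big\lceil\frac{4cDQ\,(1+\sqrt\delta)\,L}{\delta^2(W^2+Q)^2}\Big\rceil,\qquad \bar m:=\lceil(1+\delta)m\rceil .$$

**Step 1 (Tilting the Choices).** For each assortment $F$, generate an independent i.i.d. *stack* of choices with law $p(F,v)$. Each display of $F$, including a logged one, uses the next entry. The only exception is the opening in Step 2, whose choices are generated separately. The stacks are independent of the policy's randomization.

Put $z_0=W$, $z_i=-w_i$ for $i\in B$, and $z_i=0$ otherwise. Define probability vectors
$$\pi_{S'}(j):=p_j(S',v)+\delta z_j/D,\qquad \pi_F:=p(F,v)\quad(F\ne S').$$
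Let $\mathcal E$ be the event that
$$\big|\#\{\text{entries equal to }j\text{ among the first }n\text{ of stack }F\}-n\pi_F(j)\big|\le(n+k^2)^{2/3} \tag{6}$$
for all $F$, $j$, and $n\ge1$, with $n\le\bar m$ when $F=S'$.

Consider the tilted law under which the first $\bar m$ entries of stack $S'$ have law $\pi_{S'}$. Under it, Hoeffding's inequality bounds the probability of $\mathcal E^c$ by $C\sum_{n\ge1}\exp(-2(n+k^2)^{1/3})=o(1)$.

Since $p_j(S',v)=1/D+O(\delta^2)$,
$$\mathrm{KL}\big(\pi_{S'},p(S',v)\big)=\frac{\delta^2(W^2+Q)}{2D}\,(1+O(\delta)).$$
On $\mathcal E$, the log-likelihood ratio of the tilted law to the true law is $\bar m$ times this divergence, plus $o(L)$. Therefore
$$\mathbb P(\mathcal E)\ge T^{-2cQ/(W^2+Q)-O(\sqrt\delta)-o(1)}. \tag{7}$$

**Step 2 (Learning the Other Products).** We need every product in $H:=(S\cup S')\setminus B$ to receive at least $L^2$ displays first. In case (ii), the log provides them. Consider case (i), where $H=S$.

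By (1) and compactness, there is $\eta\in(0,1/2)$ such that $S^*(x)=S$ whenever $|x_i-1|\le\eta$ on $S$ and $x_i\le1/2$ on $S'\setminus S$. The same holds with $S$ and $S'$ interchanged.

Define the *opening* to be the following history. First, $S'$ is shown to $k$ customers, none of whom buys. Then come $k^2$ rounds in which $S$ is shown to $|S|+1$ customers, who choose each product of $S$ once and then the outside option. Both versions of the policy can generate this history.

The opening lasts $O(k^2)$ periods. During it, the density of each $\tilde v_i$ is at least $e^{-O(k^2)}$ on $[1/4,2]$. Each required decision thus has probability at least $e^{-O(k^2)}$, and each required choice has probability bounded below. The opening therefore has probability at least $e^{-O(k^4)}=T^{-o(1)}$. It is independent of the stacks.

Condition on the opening and on stacks in $\mathcal E$. While $S$ continues to be offered, (6) gives $N_i\ge k^2$ and $V_i/N_i=1+O(\delta^2)+o(1)$ for $i\in S$. For $i\in B$, we have $V_i=0$ and $N_i=k$. By (4) with $u=\sqrt k$, each decision selects $S$ except with probability $O(e^{-\sqrt k})$. Since $L^2e^{-\sqrt k}\to0$, the next $\lceil L^2\rceil$ periods all offer $S$ with probability $1-o(1)$.

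**Step 3 (Excluding the Other Assortments).** Continue to condition on stacks in $\mathcal E$, and in case (i) on the success of Step 2. Call a later decision a *violation* if it selects $S'$ when at least $m$ entries of that stack have been used, or selects $F\notin\{S,S'\}$ when at least $m_0$ entries of its stack have been used. We bound the probability that a given decision is the first violation.

For large $T$, (6) guarantees an outside choice among entries $m+1,\dots,\bar m$ of stack $S'$, and among entries $m_0+1,\dots,2m_0$ of every other stack. Before the first violation, therefore, even the epoch version has used at most $\bar m$ entries of stack $S'$. It has used at most $2m_0$ entries of any other stack whose assortment meets $B$.

Each $i\in H$ has at least $L^2$ displays, of which $o(L^2)$ come from the opening or from stack $S'$. By (6), $V_i/N_i=v_i+o(1)$. By (4) with $u=2L$, except with probability $O(T^{-2})$,
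$$\tilde v_i=1+O(\delta^2)\qquad\text{for all }i\in H. \tag{8}$$

Suppose $F\notin\{S,S'\}$ has used at least $m_0$ entries. Each $i\in F\cap B$ then has $N_i\ge m_0/C$ and $V_i/N_i=1+O(\delta)$. By (4), $\tilde v_i=1+O(\sqrt\delta)$ except with probability $O(T^{-2})$. Together with (2) and (8), this gives $R(F,\tilde v)<R(S,\tilde v)$ for small $\delta$. A violation by $F$ thus has probability $O(T^{-2})$.

**Step 4 (Excluding the Better Assortment).** Suppose stack $S'$ has used between $m$ and $\bar m$ entries, and let $i\in B$. The other stacks and the opening contribute $O(m_0)=O(\delta m)$ to $N_i$. They contribute $O(\delta^2m_0)+o(L)$ to $N_i-V_i$. Hence
$$N_i=\frac mD\,(1+O(\delta)),\qquad N_i-V_i=\frac{\delta m}{D}\,\big(W+w_i+O(\delta)\big).$$
It follows that $\theta_i:=\tilde v_i/(1+\tilde v_i)$ has a Beta law with
$$\text{total shape }\frac{2m}{cD}(1+O(\delta))\qquad\text{and mean }\ \mu_i=\frac12-\frac\delta4(W+w_i)+O(\delta^2).$$

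By (4), $\tilde v_i=1+O(\delta)$ except with probability $O(T^{-2})$. In that case $\tilde v_i-1=4(\theta_i-1/2)+O(\delta^2)$.

Selecting $S'$ requires $R(S',\tilde v)\ge R(S,\tilde v)$. By (8) and (1) with $\lambda=1/2$, this requires $\sum_{i\in B}w_i(\tilde v_i-1)\ge-O(\delta^2)$, and hence
$$\sum_{i\in B}w_i(\theta_i-\mu_i)\ge\frac\delta4(W^2+Q)(1-O(\delta)).$$
A $\mathrm{Beta}(a,b)$ variable is sub-Gaussian with variance proxy $1/(4(a+b+1))$ (Marchal and Arbel 2017). The $\theta_i$ are independent, so the last event has probability at most
$$\exp\Big(-\frac{m\delta^2(W^2+Q)^2}{4cDQ}(1-O(\delta))\Big)\le T^{-(1+\sqrt\delta)(1-O(\delta))}.$$
For small $\delta$, this is $o(1/T)$.

**Step 5 (Regret).** By a union bound, no violation occurs with conditional probability $1-o(1)$. In that case $S$ is offered in $T-o(T)$ periods, each costing at least $\Delta$. Combining (7) with the probability of the opening gives
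$$\mathrm{Reg}(T,v)\ge T^{\,1-2cQ/(W^2+Q)-O(\sqrt\delta)-o(1)}.$$
Since $W^2/Q=\mathrm{eff}(w,B)$, choosing $\delta$ small proves the theorem. ∎

## 5. Block Repair and the Matching Upper Bound

### 5.1. Deviance, Repair, and the Regret Bound

We measure how misleading a history is through the complete likelihood. Suppose $F$ has been displayed $n_F\ge1$ times before period $t$, with $N_F$ outside choices and $V_{iF}$ purchases of $i$. Put $y_F:=n_Fp_0(F,v)$. The *deviance* is
$$\mathcal D_t:=\sum_F\Big[h(N_F,y_F)+\sum_{i\in F}h(V_{iF},v_iy_F)\Big].$$
Sums over $F$ range over assortments already displayed. Equivalently, $\mathcal D_t=\sum_Fn_F\,\mathrm{KL}(\hat p_F,p(F,v))$, where $\hat p_F$ is the empirical choice law under $F$.

Let $n_i:=\sum_{F\ni i}n_F$ and $y_i:=\sum_{F\ni i}y_F$, so that $y_i\ge n_i/(K+1)$. By subadditivity, $h(V_i,v_iy_i)$ and $h(N_i,y_i)$ are at most $\mathcal D_t$. The bound $h(a,b)\ge(\sqrt a-\sqrt b)^2$ then gives
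$$N_i\ge n_i/C\quad\text{and}\quad|V_i/N_i-v_i|\le C\sqrt{L/n_i}\qquad\text{if }\mathcal D_t\le L\text{ and }n_i\ge CL. \tag{9}$$

In the auxiliary results we assume $L\ge4$, so that constants can be absorbed into $L^C$.

**LEMMA 1 (Deviance Tail).** *Under any policy and any log, $\mathbb P(\max_{t\le T}\mathcal D_t\ge k)\le L^Ce^{-k}$ for $0\le k\le L$.*

Call a vector $u$ *admissible on $B$* if it is positive on $B$ and $\mathrm{eff}(u,B')\le\chi$ for every nonempty $B'\subseteq B$.

**LEMMA 2 (Admissible Improvement).** *Let $u\in\mathbb R_+^N$ be positive on $S\in\mathcal S$. If $S$ does not maximize $u(\cdot)$ over $\mathcal S$, there is $S'\in\mathcal S$ such that $u(S')>u(S)$ and $u$ is admissible on $S'\setminus S$.*

**PROPOSITION 2 (Block-Repair Probability).** *In a decision period with $\mathcal D_t\le L$, every $u$ that is admissible on $B$ satisfies*
$$\mathbb P_t\Big(\sum_{i\in B}u_i\frac{\tilde v_i}{v_i}\ge u(B)\Big)\ge L^{-C}\exp\Big(-\frac{\chi+1}{2c}\,\mathcal D_t\Big).$$

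The event asks only that a weighted sum be optimistic. Allowing some coordinates to compensate for others is what lets the effective size appear in the exponent in place of $|B|$.

**THEOREM 2 (Upper Bound).** *Let $\gamma=\gamma(\chi)$. For all $T\ge3$, $r\in[0,1]^N$, $v\in[v_{\min},1]^N$, all logs, and all $g\in(0,1]$,*
$$\mathbb E\,\#\{t\le T:\Delta_t>g\}\le CL^C\,T^{\gamma}g^{-2(1-\gamma)}. \tag{10}$$
*Consequently, $\mathrm{Reg}(T,v)\le CL^CT^{\max\{1/2,\gamma\}}$, and every fixed instance has regret $\tilde O(T^\gamma)$.*

### 5.2. Proof of Proposition 2

We construct target values for the Gamma variables in (3) and bound the probability of reaching them. Two scalar lemmas are needed. For $M\ge1$, define
$$\psi(M):=\int_0^1\frac{2(1-\tau)}{1+\tau(M-1)}\,d\tau\in(0,1],\qquad\phi(M):=(M-1)\psi(M).$$
Taylor's formula gives $h(M,1)=(M-1)^2\psi(M)/2$.

**LEMMA 3 (Splitting a Correction).** *Let $M\ge1$, $m\ge0$, $p\in[0,1/2]$, and $q=1-p$. There are $a\ge1$ and $b\ge1/(1+m)$ such that*
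$$\frac ab\ge1+m-\phi(M),\qquad h(1,a)\le\frac{p^2m^2}{2\psi(M)},\qquad h(M,b)\le\frac{q^2m^2}{2\psi(M)}.$$

**LEMMA 4 (Gamma Tails).** *Fix $s_0,C_1>0$. Suppose $s\ge0$, $y\ge1/(C_1L)$, and $h(s,y)\le C_1L$. If $G\sim\mathrm{Gamma}(s_0+s)$, then $\mathbb P(G\ge y)$ and $\mathbb P(G\le y)$ are both at least $L^{-C_2}e^{-h(s,y)}$, where $C_2$ depends only on $s_0$ and $C_1$.*

A product that has never been displayed has $\tilde v_i\ge1\ge v_i$ with constant probability. Admissibility passes to subsets, so we may remove such products from $B$. We assume that $B$ remains nonempty, since otherwise the proof is complete. Put
$$\Lambda:=\frac{\chi+1}2,\qquad p:=\frac{\chi-1}{2\chi},\qquad q:=\frac{\chi+1}{2\chi}.$$
Then $q\chi=\Lambda$ and $1/\Lambda+p/q=1$. Write $J_0:=\sum_Fh(N_F,y_F)$ and $J_i:=h(V_i,v_iy_i)$. Subadditivity gives $J_0+\sum_{i\in B}J_i\le\mathcal D_t$.

**Step 1 (The Shared Outside Counts).** Let $d_F:=\max\{0,N_F-y_F\}$. For $\tau\in[0,1]$, define
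$$Y_F(\tau):=y_F+\tau d_F,\qquad Y_i(\tau):=\sum_{F\ni i}Y_F(\tau),\qquad s_F(\tau):=\sum_{i\in F\cap B}\frac{u_i}{Y_i(\tau)}.$$
Set $M_i:=Y_i(1)/y_i\ge1$, $\psi_i:=\psi(M_i)$, and $\phi_i:=\phi(M_i)$. Note that $N_i\le y_iM_i$.

Fix $\tau$, and let $B_z:=\{i\in B:1/Y_i>z\}$. Since $\sum_{F\ni i,j}Y_F\le\min\{Y_i,Y_j\}$,
$$\sum_FY_Fs_F^2\le\sum_{i,j\in B}u_iu_j\min\Big\{\frac1{Y_i},\frac1{Y_j}\Big\}=\int_0^\infty u(B_z)^2\,dz\le\chi\sum_{i\in B}\frac{u_i^2}{Y_i}. \tag{11}$$
The last inequality applies admissibility to each $B_z$.

Write $\langle f\rangle:=\int_0^12(1-\tau)f(\tau)\,d\tau$. The definition of $\psi$ gives
$$\Big\langle\frac1{Y_i}\Big\rangle=\frac{\psi_i}{y_i},\qquad\Big\langle\sum_Fd_Fs_F\Big\rangle=\sum_{i\in B}u_i\phi_i,\qquad\Big\langle\sum_F\frac{d_F^2}{Y_F}\Big\rangle=2\sum_Fh(y_F+d_F,y_F)\le2J_0.$$
Cauchy–Schwarz over $(F,\tau)$, followed by (11), yields
$$\Big(\sum_{i\in B}u_i\phi_i\Big)^2\le2\chi J_0\sum_{i\in B}\frac{u_i^2\psi_i}{y_i}. \tag{12}$$

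**Step 2 (Choosing the Targets).** Set
$$m_i:=\frac{u_i\psi_i}{y_i}\cdot\frac{\sum_{j\in B}u_j\phi_j}{\sum_{j\in B}u_j^2\psi_j/y_j},\qquad E_i:=\frac{y_im_i^2}{2\psi_i}.$$
Then $\sum_{i\in B}u_i(m_i-\phi_i)=0$, and (12) gives $\sum_{i\in B}E_i\le\chi J_0$.

Let $(a_i,b_i)$ be given by Lemma 3 for $(M_i,m_i,p)$. Consider the event
$$cG_i\ge v_iy_ia_i\quad\text{and}\quad cG_i'\le y_ib_i\qquad\text{for all }i\in B. \tag{13}$$
On this event, $\tilde v_i/v_i\ge a_i/b_i\ge1+m_i-\phi_i$. Hence $\sum_{i\in B}u_i\tilde v_i/v_i\ge u(B)$.

**Step 3 (The Cost of the Targets).** For $x\ge0$ and $a\ge1$,
$$h(x,a)=h(x,1)+h(1,a)+(1-x)\log a\le\Big(\sqrt{h(x,1)}+\sqrt{h(1,a)}\Big)^2.$$
Indeed, the cross term is nonpositive when $x\ge1$. When $x<1$, use $(1-x)^2\le2h(x,1)$ and $(\log a)^2\le2h(1,a)$.

By homogeneity, $v_i\le1$, Lemma 3, and Cauchy–Schwarz,
$$h(V_i,v_iy_ia_i)\le\big(\sqrt{J_i}+p\sqrt{E_i}\big)^2\le\Big(\frac1\Lambda+\frac pq\Big)(\Lambda J_i+pqE_i)=\Lambda J_i+pqE_i.$$
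Lemma 3 also gives $h(y_iM_i,y_ib_i)\le q^2E_i$. Summing over $B$,
$$\sum_{i\in B}\big[h(V_i,v_iy_ia_i)+h(y_iM_i,y_ib_i)\big]\le\Lambda\sum_{i\in B}J_i+q\chi J_0\le\Lambda\mathcal D_t. \tag{14}$$

Since $y_i\ge1/(K+1)$ and $E_i\le\chi L$, we have $m_i\le C\sqrt L$. All thresholds in (13) are therefore at least $1/(CL)$.

Increasing the shape of $G_i'$ to $\beta_0+y_iM_i/c$ can only reduce the probability of (13). After this change, apply Lemma 4 to each of the independent Gamma variables. By (14), the product of the resulting bounds is at least $L^{-C}e^{-\Lambda\mathcal D_t/c}$. ∎

### 5.3. Proof of Theorem 2

We may assume $L\ge4$. It suffices to count decision periods, because an epoch has conditional expected length at most $K+1$. Put
$$\rho:=1-\gamma,\qquad\zeta:=\frac g{4K},\qquad\xi:=\frac{\zeta}{16K^2}.$$

**Step 1 (Saturation).** Let $n_0:=\lceil C_0L/\xi^2\rceil$ for a large constant $C_0$, and let $H:=\{i:n_i\ge n_0\}$ be the current set of saturated products. Call the draw *accurate* if $|\tilde v_i-v_i|\le\xi$ on $H$. By (4) and (9), when $\mathcal D_t\le L$ the draw is inaccurate with conditional probability at most $4NT^{-2}$.

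Say that a decision makes *progress* if $S_t\not\subseteq H$. On every path, at most $Nn_0$ decisions make progress.

Let $S$ be a minimal maximizer of $R(\cdot,v)$ among feasible subsets of $H$, and let $\lambda:=R(S,v)$. Call the period *stalled* if $\lambda<R^*-g/2$. This is determined by the history. If the period is not stalled, the draw is accurate, and there is no progress, then (2) gives
$$R(S_t,v)\ge R(S_t,\tilde v)-K\xi\ge R(S,\tilde v)-K\xi\ge\lambda-2K\xi\ge R^*-g.$$
So $\Delta_t>g$ requires a stalled period, an inaccurate draw, or progress.

**Step 2 (Repair Forces Progress).** Consider a stalled period, and put $w_i:=(r_i-\lambda)v_i$. By (1), $w$ is positive on $S$, $w(S)=\lambda$, and $w(S^*(v))>\lambda+g/2$.

Let $u_i:=w_i$ on $S$ and $u_i:=\max\{0,w_i-\zeta\}$ elsewhere. Then $u(S^*(v))>u(S)$. Lemma 2 supplies $S'$ such that $u(S')>\lambda$ and $u$ is admissible on the nonempty set $B:=S'\setminus S$.

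Suppose that the draw is accurate and the event of Proposition 2 holds. Put $X:=\sum_{i\in B}\tilde v_i/v_i$. Then $X\ge1$ and $X\ge\tilde v(B)$, so
$$\sum_{i\in S'}(r_i-\lambda)\tilde v_i-\lambda\ge u(S')-\lambda+\zeta X-K\xi\ge\frac{\zeta X}2,\qquad1+\tilde v(S')\le1+2K+X\le4KX.$$
By (1), $R(S',\tilde v)\ge\lambda+2K\xi$. Every feasible subset of $H$ has sampled revenue at most $\lambda+K\xi$. The decision therefore makes progress.

**Step 3 (Counting by Deviance Level).** For each integer $k\in[0,L]$, let $Z_k$ count the stalled decision periods with $k\le\mathcal D_t<\min\{k+1,L\}$. Let $\mathcal E_k:=\{\max_{t\le T}\mathcal D_t\ge k\}$.

We have $(\chi+1)/(2c)\le1/\rho$. By Step 2 and Proposition 2, each period counted by $Z_k$ makes progress with conditional probability at least $L^{-C}e^{-k/\rho}-4NT^{-2}$. Such periods occur only on $\mathcal E_k$. Summing over them gives
$$L^{-C}e^{-k/\rho}\,\mathbb E Z_k\le(Nn_0+4N)\,\mathbb P(\mathcal E_k).$$
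Also, $\mathbb EZ_k\le T\,\mathbb P(\mathcal E_k)$. Lemma 1 and $\min\{x,y\}\le x^{1-\rho}y^\rho$ now yield
$$\mathbb EZ_k\le L^Ce^{-k}\min\{T,\;e^{k/\rho}g^{-2}\}\le L^CT^{1-\rho}g^{-2\rho}.$$

There are at most $L+1$ levels. By Lemma 1, periods with $\mathcal D_t\ge L$ contribute at most $L^C$ in expectation. Inaccurate draws in the remaining periods contribute at most $4N$. Progress contributes at most $\min\{T,Nn_0\}\le T^{1-\rho}(Nn_0)^\rho$. This proves (10).

**Step 4 (Integrating over Gaps).** For a fixed instance, choose $g$ below the smallest positive revenue gap. For the uniform bound, integrate (10):
$$\mathrm{Reg}(T,v)\le\sqrt T+CL^CT^{1-\rho}\int_{T^{-1/2}}^1g^{-2\rho}\,dg\le CL^{C+1}\max\{T^{1-\rho},\sqrt T\}.\qquad∎$$

## 6. The Price of Filtration

Define the *cold-start exponent* of the policy on $\mathcal S$ as
$$\sup_{r\in[0,1]^N,\ v\in[v_{\min},1]^N}\ \limsup_{T\to\infty}\frac{\log(1+\mathrm{Reg}(T,v))}{\log T}.$$
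Define the *warm-start exponent* in the same way, with the regret maximized over logs for each $T$.

**COROLLARY 1 (Regret Exponents).** *Let $\mathcal S$ be downward closed.*

*(i) The warm-start exponent equals $\gamma(\chi)$. The cold-start exponent lies in $[\gamma(\chi_0),\gamma(\chi)]$.*

*(ii) For $c=1$ and a cold start, regret is polylogarithmic on every instance if $\mathcal S$ is a matroid. Otherwise the exponent is at least $1/3$.*

*(iii) Suppose that logs are allowed or that $\chi_0=\chi$. Then regret is polylogarithmic on every instance if and only if $c\ge(\chi+1)/2$. It is $\tilde O(\sqrt T)$ uniformly over instances if and only if $c\ge(\chi+1)/4$.*

*Proof.* For (i), combine Theorem 2 with Theorem 1 applied to exchanges approaching the suprema that define $\chi$ and $\chi_0$. Parts (ii) and (iii) follow from (i), Theorem 2, Proposition 1(i), and (5). ∎

Table 1 lists exact cold-start exponents for the uninflated policy.

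**Table 1.** Cold-start exponents for $c=1$.

| Constraint | $\chi_0=\chi$ | Exponent |
|---|---|---|
| Cardinality, or any matroid | $1$ | $0$ |
| One product excludes two others | $2$ | $1/3$ |
| Widths $1,1,3,3,4$ on a shelf of length $6$ | $8/3$ | $5/11$ |
| One product excludes four others | $4$ | $3/5$ |
| One product excludes $k$ others | $k$ | $(k-1)/(k+1)$ |

Because Theorem 1 holds on open sets, averaging over a prior does not remove the loss.

**COROLLARY 2 (Filtered versus Complete Likelihood).** *Let $k\ge3$, and let $\mathcal S$ consist of $\{1\}$ and all subsets of $\{2,\dots,k+1\}$. Set $r_1=1$ and $r_i=(k+1)/(2k)$ for $i\ge2$. Draw $v$ from a prior with positive density on $[v_{\min},1]^{k+1}$. From a cold start, policy (3) with $c=1$ has Bayesian regret $T^{(k-1)/(k+1)+o(1)}$. Thompson sampling from the exact posterior has Bayesian regret $O(\sqrt{T\log T})$.*

*Proof.* Apply Theorem 1 with $S=\{1\}$, $S'=B=\{2,\dots,k+1\}$, $w_1=1/2$, and $w_i=1/(2k)$ on $B$. For every $\varepsilon$, the set $\mathcal V$ has positive prior mass. Theorem 2 gives the matching upper bound.

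For exact sampling we use the argument of Russo and Van Roy (2014). Given the history, $\tilde v$ and $v$ have the same law. By (2),
$$\mathbb E\Delta_t=\mathbb E[R(S_t,\tilde v)-R(S_t,v)]\le\mathbb E\sum_{i\in S_t}|\tilde v_i-v_i|.$$
By Lemma 1 and the equality in law, the deviances computed at $v$ and at $\tilde v$ are both at most $L$, except with probability $2L^C/T$. In that case, (9) and $|\tilde v_i-v_i|\le1$ give $|\tilde v_i-v_i|\le C\sqrt{L/(1+n_i)}$. Summing over the displays of each product gives $O(\sqrt{TL})$. ∎

## 7. Concluding Remarks

Among downward-closed constraints, independent BetaPrime sampling without inflation has polylogarithmic regret on every instance exactly for matroids. For other constraints, counting one outside choice against several products causes polynomial regret. When $\chi_0>3$, this regret exceeds $\sqrt T$, so the guarantee of Vidal-Romero and Sauré (2026) cannot be extended to these families.

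Two questions remain. For families with $\chi_0<\chi$, we have determined the warm-start exponent but only bracketed the cold-start exponent. In addition, our constants and powers of $\log T$ depend on the family, and the lower bound is asymptotic. We do not know the smallest horizon at which the polynomial term dominates.

# E-Companion: Supporting Proofs

## EC.1. Geometry of Exchanges

**Proof of Proposition 1.** *Part (i).* Let $(S,S',w)$ be an exchange in a matroid. Since $w$ is positive, $S$ and $S'$ are bases of the restriction to $S\cup S'$. Fix $a\in S\setminus S'$. By symmetric basis exchange (Brualdi 1969), some $b\in S'\setminus S$ makes both $S-a+b$ and $S'+a-b$ feasible. Their weights sum to $2w(S)$, so both are maximizers. Hence $S'=S-a+b$, and $\chi=1$.

A downward-closed family is a matroid as soon as the augmentation axiom holds for pairs with $|S\setminus S'|=1$ and $|S'\setminus S|=2$ (Schrijver 2003, Chapter 39). A non-matroid therefore has feasible sets $S=I+a$ and $S'=I+b+b'$ such that $S+b$ and $S+b'$ are infeasible. Assign weight five to each element of $I$, two to $a$, and one to each of $b,b'$. Every maximizer contains $I$, so the only maximizers are $S$ and $S'$. Thus $\chi_0\ge2$.

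*Part (ii).* In an exchange, the symmetric difference of $S$ and $S'$ induces a bipartite graph. This graph is connected, as in the adjacency criterion of Chvátal (1975). Otherwise, swapping sides on one component would give two further feasible sets whose weights sum to $2w(S)$. This proves the upper bound on $\chi$.

Conversely, take a connected induced bipartite subgraph with sides $A,B$ and at least one edge. Let each vertex of $B$ divide one unit of weight equally among its edges, and let $w_i$ be the total weight of the edges at $i$. The weight of an independent subset of $A\cup B$ is the total weight of the edges it covers. This equals $|B|$ only if all edges are covered, which by connectivity happens only for $A$ and $B$. Thus $(A,B,w)$ is an exchange with $\mathrm{eff}(w,B)=|B|$. For an edgeless graph, the claimed value is one and there is no exchange.

*Part (iii).* Number the products in the order given. The maximal feasible sets are $\{3,4\}$, $\{1,2,3\}$, $\{1,2,4\}$, and $\{1,2,5\}$.

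An effective size above two requires $B=S'$ to be a triple disjoint from $S$. Moreover, $S+1$ must be infeasible. Hence $S=\{3,4\}$ and $S'=\{1,2,5\}$. The exchange conditions are
$$w_3+w_4=w_1+w_2+w_5,\qquad\min\{w_3,w_4\}>w_1+w_2.$$
They can be met exactly when $w_5>w_1+w_2$. Normalize $w_1+w_2=1$. The effective size is at most $(1+w_5)^2/(1/2+w_5^2)$, with equality when $w_1=w_2$. This expression decreases for $w_5\ge1$, so its supremum is $8/3$. ∎

**Proof of Lemma 2.** Delete the products with $u_i=0$. If some product can be added to $S$, adding it gives the required $S'$.

Otherwise, every feasible $F\not\subseteq S$ omits an element of $S$. Let $\kappa$ be the maximum of $u(F\setminus S)/u(S\setminus F)$ over such $F$. Since $S$ is not optimal, $\kappa>1$. Let $w:=\kappa u$ on $S$ and $w:=u$ elsewhere. Then $S$ maximizes $w$, and it is not the only maximizer.

The maximizers are the vertices of a face of $\mathrm{conv}\{\mathbf 1_F:F\in\mathcal S\}$. Choose $S'$ adjacent to $S$ in this face, and let $z$ be a linear functional whose only maximizing vertices are $S$ and $S'$. For small $\epsilon>0$, the vector $w+\epsilon z$ is positive, so $(S,S',w+\epsilon z)$ is an exchange.

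Letting $\epsilon\to0$ shows that $w$ is admissible on $S'\setminus S$, where it agrees with $u$. Finally, $u(S'\setminus S)=\kappa\,u(S\setminus S')>u(S\setminus S')$. ∎

## EC.2. Concentration and Scalar Inequalities

**Proof of Lemma 1.** Bounds of this type appear in Garivier and Cappé (2011) and Magureanu et al. (2014). We include a proof of the form used here.

Generate a choice from $F$ by offering its products in increasing order and stopping at the first acceptance. Product $i$ is accepted with probability
$$\theta=\frac{v_i}{1+\sum_{j\in F,\,j\ge i}v_j}\in\Big[\frac{v_{\min}}{K+1},\frac12\Big].$$
Use an independent Bernoulli stream for each pair $(F,i)$. By the chain rule for relative entropy, $\mathcal D_t$ is the sum over streams of $n\,\mathrm{kl}(\hat\theta_n,\theta)$. Here $n\le2T$ is the number of entries used, $\hat\theta_n$ is their mean, and $\mathrm{kl}$ is the Bernoulli divergence.

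For one stream, let $X:=\max_{1\le n\le2T}n\,\mathrm{kl}(\hat\theta_n,\theta)$. Consider the grid of points $\theta\pm(1-1/L)^j$ in $(0,1)$, with $1\le j\le\lceil L^2\rceil$.

If $|\hat\theta_n-\theta|\le1/T$, then $n\,\mathrm{kl}(\hat\theta_n,\theta)\le C$. Otherwise, some grid point lies between $\theta$ and $\hat\theta_n$, at distance at least $(1-1/L)|\hat\theta_n-\theta|$ from $\theta$. By concavity, its log-likelihood ratio against $\theta$ is at least $(1-1/L)\,n\,\mathrm{kl}(\hat\theta_n,\theta)$.

Ville's inequality for these likelihood ratios gives $\mathbb P(X\ge x)\le CL^2e^{-(1-1/L)x}$ for all $x\ge0$. Hence $\mathbb Ee^{(1-2/L)X}\le CL^3$. Multiplying over the independent streams and applying Markov's inequality proves the lemma, since $e^{2k/L}\le e^2$. ∎

**Proof of Lemma 3.** If $M=1$, take $a=1+pm$ and $b=1/(1+qm)$. The bounds follow from $h(1,a)\le(a-1)^2/2$ and $h(1,b)\le(\log b)^2/2$.

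Now let $M>1$. Write $\psi=\psi(M)$ and $\phi=\phi(M)$, and put $z:=\phi-qm$. Thus $1+m-\phi=1+pm-z$.

The function $f(s):=\sqrt{2h(M,e^s)}$ is decreasing and concave on $s\le\log M$. Indeed, $f(s)^2=2M(e^{-x}-1+x)$ with $x=\log M-s$, and concavity of its square root reduces to $x\le\sinh x$. Moreover, $f(0)=\phi/\sqrt\psi$ and $f'(0)=-1/\sqrt\psi$. The tangent at zero therefore gives
$$h(M,b)\le\frac{q^2m^2}{2\psi}\qquad\text{for }\min\{M,e^z\}\le b\le M. \tag{EC.1}$$

*Case $z\le0$.* Take $a=1+pm$ and $b=1/(1-z)$. Then $e^z\le b\le1$, $b\ge1/(1+m)$, and $a/b\ge1+pm-z$. Also, $h(1,a)\le p^2m^2/2\le p^2m^2/(2\psi)$. The bound on $h(M,b)$ is (EC.1).

*Case $z>0$.* Take $b=\min\{M,e^z\}\ge1$ and $a=\max\{1,e^z(1+pm-z)\}$. Then (EC.1) applies, $a/b\ge1+pm-z$, and $\log a\le pm$.

We claim that $a\le M$. Since $pm\le qm=\phi-z$, it suffices to bound $e^z(1+\phi-2z)$ for $z\ge0$.

- If $\phi\le1$, this function is nonincreasing, so it is at most $1+\phi\le M$.
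- If $\phi>1$, then $M>2$ and the maximum is $2e^{(\phi-1)/2}$. In this case
$$\frac\phi2=\log M+\frac{\log M}{M-1}-1\le\log(2M)-1,$$
so the maximum is at most $4e^{-3/2}M<M$.

Next, $h(1,M)+h(M,1)=(M-1)\log M$. The arithmetic–geometric mean inequality gives $4h(1,M)h(M,1)\le(M-1)^2(\log M)^2$, that is, $h(1,M)\le(\log M)^2/(2\psi)$. The ratio $h(1,x)/(\log x)^2$ increases for $x>1$. Since $1\le a\le M$,
$$h(1,a)\le\frac{(\log a)^2}{2\psi}\le\frac{p^2m^2}{2\psi}.\qquad∎$$

**Proof of Lemma 4.** Constants here depend only on $s_0$ and $C_1$. Put $\sigma:=s_0+s$ and $f(z):=\sigma(e^z-1-z)$. By Stirling's formula, $\log(G/\sigma)$ has density at least $C^{-1}\sqrt\sigma\,e^{-f(z)}$. Considering each sign of $z$ separately gives
$$|f'|\le f+\sqrt{2\sigma f}\le C\sqrt\sigma\,(1+f).$$

Let $f_0:=f(\log(y/\sigma))=h(\sigma,y)$. On each side of zero, the set $\{f_0\le f\le f_0+1\}$ contains an interval of length at least $1/(C\sqrt\sigma(2+f_0))$. The right interval corresponds to values $G\ge y$, and the left one to values $G\le y$. Both tails are therefore at least $e^{-f_0}/(C(2+f_0))$.

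Convexity in the first argument gives $f_0\le h(s,y)+s_0\log(\sigma/y)$. Since $h(s,y)\ge s-2y$, the hypotheses imply $\sigma/y\le CL^2$. Hence $f_0\le h(s,y)+C\log L\le CL$, which proves the lemma. ∎
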